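\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=2.7cm,nohead]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{Curvature as a substitute for constraint qualifications: the inexact proximal point method for convex programs on Hadamard manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We apply the inexact proximal point method to the Karush--Kuhn--Tucker vector field of a convex program with finitely many inequality constraints on a finite dimensional Hadamard manifold. The error tolerances are summable and the proximal parameters are bounded away from zero and infinity. No constraint qualification is assumed, so the field may have no singularity. We prove that the whole primal sequence converges to a solution, for every solvable program, if and only if no geodesic segment of the manifold carries a nonzero parallel normal Jacobi field. This condition holds when the curvature is negative. On any other Hadamard manifold, and for any choice of the proximal parameters, convergence fails from every starting point for some $C^\infty$ program with compact feasible set. It holds again for every solvable program if the manifold and the data are real analytic. The convergence results extend to infeasible programs, with solutions of least constraint violation. If the curvature is bounded above by a negative constant and there is no such solution, the primal sequence converges to a point at infinity.
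\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
The proximal point method \cite{Rock76a} was brought to Hadamard manifolds in \cite{FO} for convex functions and in \cite{LLM} for monotone vector fields. Errors in the subproblems were allowed in \cite{WLLY}, and the enlargements of \cite{BIS} were adapted to this setting in \cite{BBF}. Bento, Ferreira and Papa Quiroz \cite{BFP} combined the two kinds of inexactness. They also proposed to solve constrained programs by applying their method to the Karush--Kuhn--Tucker (KKT) vector field, which gives a Riemannian version of Rockafellar's proximal method of multipliers \cite{Rock76b}. The convergence proofs in \cite{BFP,Rock76b} measure the distance from the iterates to a KKT pair. They therefore need a Lagrange multiplier, which is usually supplied by a constraint qualification \cite{BH}.

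This requirement is more serious on a curved manifold than in a linear space, because affine functions are scarce; see \cite{KLLN}. Suppose that the curvature is negative, the dimension is at least two, and $h$ is a differentiable convex function whose zero set is nonempty and convex. We shall see that $\grad h$ vanishes on that set. Consequently, a program with such equality constraints has no multiplier, unless these constraints can be deleted without changing the optimal value.

The aim of this paper is to determine what the method does without multipliers. We consider real valued convex data, finitely many inequality constraints, and the parameter conditions of \cite{BFP}. We call a geodesic segment \emph{flat} if it carries a nonzero parallel normal Jacobi field. Our main result is that \emph{the primal sequence converges to a solution for every solvable program if and only if the manifold has no flat segment} (Theorems~\ref{th:main} and~\ref{th:nec}). No boundedness of the iterates or of the solution set is assumed, and neither is strong duality. Thus the statement is true in every negatively curved Hadamard manifold, and false in the Euclidean plane. In the presence of flat segments it fails even for $C^\infty$ data. It remains true for real analytic data on any real analytic Hadamard manifold, such as $\R^n$ or the manifold of positive definite matrices (Theorem~\ref{th:analytic}). Both convergence theorems cover infeasible programs, a solution being then a minimizer of the objective among the points of least violation. If the curvature is bounded above by a negative constant, the primal sequence of \emph{every} program converges, either to such a solution or to a point at infinity.

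The closest earlier results without multipliers concern linear spaces. Andrews, Carpentier and Taylor \cite{ACT}, extending \cite{CG}, show that the augmented Lagrangian method solves the least violation problem when the data have no common recession direction. That method has no proximal term in the primal variable, and it is analyzed as a proximal method for the dual function. For Douglas--Rachford splitting, Ryu, Liu and Yin \cite{RLY} assume strong duality and identify the lower limit and the averaged limit of the objective values. Bauschke and Moursi \cite{BM} obtain convergence of the primal iterates for infeasible problems, provided that the shifted problem has a KKT pair. The Riemannian augmented Lagrangian methods of \cite{ACFH,LB} allow nonconvex data, and the results there describe cluster points. Convergence to a point at infinity is known for certain contractions \cite{Beardon} and for gradient methods applied to unbounded convex functions \cite{HS}. The use of horoballs for this purpose is classical.

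The paper is organized as follows. Section~\ref{sec:prelim} contains the geometric tools and the KKT vector field. In Section~\ref{sec:method} we state the method, prove its convergence in the absence of flat segments, and show that this condition is necessary. Section~\ref{sec:appl} treats analytic data and equality constraints. Section~\ref{sec:concl} contains final remarks.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{sec:prelim}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
The standard facts recalled in this section can be found in \cite{Bacak,BrH,EO,Udriste}.

\subsection{Notation and terminology}
\emph{Throughout, $M$ is a finite dimensional Hadamard manifold, and convexity means geodesic convexity.} In $\R^m$ we write $\mu\cdot y$ and $|y|$ for the inner product and the norm. Inequalities and the positive part $y_+$ are understood componentwise. On every Hadamard manifold, in particular on $M\times\R^m$, we have
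\begin{align}
d^2(p_1,p_3)+d^2(p_3,p_2)-2\la\exp^{-1}_{p_3}p_1,\exp^{-1}_{p_3}p_2\ra&\le d^2(p_1,p_2),\label{eq:cos}\\
d^2(p_1,q_2)+d^2(p_2,q_1)-2d(p_1,p_2)\,d(q_1,q_2)&\le d^2(p_1,q_1)+d^2(p_2,q_2).\label{eq:resh}
\end{align}
The second inequality is Reshetnyak's; see \cite[Corollary~1.2.5]{Bacak}. A convex function $\phi:M\to\R$ is locally Lipschitz. Its subdifferential $\partial\phi(p)$ is nonempty, compact and convex, and its support function is the directional derivative $\phi'(p;\cdot)$.

We denote by $M(\infty)$ the boundary at infinity and by $\gamma_{p\xi}$ the unit speed ray from $p$ to $\xi\in M(\infty)$. The space $M\cup M(\infty)$ is compact in the cone topology. If $q^j\to\xi$, the unit speed segments from $p$ to $q^j$ converge to $\gamma_{p\xi}$. In particular, an unbounded closed convex set contains a ray issuing from each of its points. If the sectional curvature is bounded above by a negative constant, any two distinct points of $M(\infty)$ are joined by a geodesic.

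The \emph{Busemann function} of a unit speed ray $\gamma$ ending at $\xi$ is $b(p):=\lim_{t\to\infty}[d(p,\gamma(t))-t]$. It is convex, $1$-Lipschitz and of class $C^1$, and
\[
\grad b(p)=-\gamma_{p\xi}'(0),\qquad b(\gamma_{p\xi}(r))=b(p)-r .
\]
For rays with a fixed origin, $b(p)$ is jointly continuous in $\gamma'(0)$ and $p$.

\begin{lemma}\label{le:ray}
If a convex function $\phi:M\to\R$ is bounded above on a sequence $q^j\to\xi\in M(\infty)$, then $\phi$ is nonincreasing along every ray ending at $\xi$.
\end{lemma}
\begin{proof}
Fix $p\in M$ and $r\ge0$. At the point at distance $r$ from $p$ on the segment from $p$ to $q^j$, the value of $\phi$ is at most $\phi(p)+r[\phi(q^j)-\phi(p)]/d(p,q^j)$. Letting $j\to\infty$ gives $\phi(\gamma_{p\xi}(r))\le\phi(p)$.
\end{proof}

The next lemma is the usual Opial argument.

\begin{lemma}\label{le:opial}
Let $\{p^k\}$ be bounded, with all its cluster points in a set $S\subset M$. If $d^2(p^k,q)-d^2(p^k,q')$ converges for all $q,q'$ in a dense subset of $S$, then $\{p^k\}$ converges.
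\end{lemma}
\begin{proof}
Two cluster points $p,p'$ satisfy $d^2(p,q)-d^2(p,q')=d^2(p',q)-d^2(p',q')$. Letting $q\to p$ and $q'\to p'$ gives $p=p'$.
\end{proof}

\subsection{Flat segments}
Along a unit speed geodesic $\gamma$ we identify the tangent spaces by parallel transport. The Jacobi equation then reads $J''=A(t)J$, where $A(t):=-\mathcal R(\cdot,\gamma')\gamma'$ and $\mathcal R$ is the curvature tensor. The operator $A(t)$ is symmetric and positive semidefinite.

\begin{definition}
A nonconstant geodesic segment is \emph{flat} if it carries a nonzero parallel field $V$, orthogonal to $\gamma'$, such that $A(t)V=0$ along the segment.
\end{definition}

Equivalently, the plane spanned by $\gamma'$ and $V$ has zero sectional curvature along the segment. For complete geodesics this is the notion of rank at least two of \cite{BBE}. A manifold of negative sectional curvature has no flat segment. A manifold containing a totally geodesic Euclidean plane has flat segments.

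The first step in the proof below extends the fact that, in $\R^n$, the subdifferential of the objective is constant on the relative interior of the solution set \cite{BF,Mang}.

\begin{proposition}\label{pr:rigid}
Assume that $M$ has no flat segment. If a convex function $\phi:M\to\R$ is constant on a nonconstant geodesic segment, then that constant is the minimum of $\phi$ on $M$.
\end{proposition}
\begin{proof}
Let $\gamma:[0,l]\to M$ have unit speed and let $\phi\circ\gamma=0$. The sublinear functions $h_t:=\phi'(\gamma(t);\cdot)$ have a common Lipschitz constant. If $J$ is the Jacobi field of a geodesic variation $\gamma_s$ of $\gamma$, then $h_t(J(t))=\lim_{s\downarrow0}\phi(\gamma_s(t))/s$. Hence
\begin{equation}\label{eq:jac}
t\mapsto h_t(J(t))\quad\text{is convex for every Jacobi field $J$.}
\end{equation}

Fix a vector $x$. For $t\in(0,l)$ and small $\eta\ne0$, take $J$ with $J(t-\eta)=0$ and $J(t)=x$. Then $J(t+\eta)=2x+O(\eta^2)$, and \eqref{eq:jac} gives $h_t(x)\le h_{t+\eta}(x)+O(\eta^2)$, locally uniformly in $t$. Exchanging $t$ and $t+\eta$, we see that $t\mapsto h_t(x)$ has zero derivative. So $h:=h_t$ and $Q:=\partial\phi(\gamma(t))$ do not depend on $t\in(0,l)$.

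Now fix $t\in(0,l)$, put $A=A(t)$, and take $J$ with $J(t)=x$ and $J'(t)=0$. Then $J(t\pm\eta)=x+\frac12\eta^2Ax+o(\eta^2)$, so \eqref{eq:jac} gives $h'(x;Ax)\ge0$. As $x$ is arbitrary, the locally Lipschitz function $r\mapsto h(e^{rA}x)$ has nonnegative right derivative everywhere. Thus $h(e^{-A}x)\le h(x)$ for all $x$, that is, $e^{-A}Q\subset Q$.

Let $V$ be the element of least norm of $Q$. Then $\|e^{-A}V\|\ge\|V\|$, which forces $AV=0$. This holds for every $t\in(0,l)$. Moreover, $V$ is orthogonal to $\gamma'$ because $h(\pm\gamma')=0$. Since there is no flat segment, $V=0$, and so $0\in\partial\phi(\gamma(t))$.
\end{proof}

\subsection{The KKT vector field and its enlargement}
Let $f,g_1,\dots,g_m:M\to\R$ be convex, where $m\ge0$, and put $g=(g_1,\dots,g_m)$. We consider the program
\begin{equation}\label{eq:P}
\min f(p),\qquad g(p)\le0,
\end{equation}
which need not be feasible. The set
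\[
G:=\{(q,y)\in M\times\R^m:\ g(q)\le y\}
\]
is closed and convex, so its projection $U$ on $\R^m$ is convex. Let $v$ be the element of least norm of the closure of $U$. Then $v\ge0$, $|v|=\inf_M|g_+|$, and
\begin{equation}\label{eq:proj}
v\cdot(y-v)\ge0,\qquad y\in U.
\end{equation}
We define
\[
C:=\{p\in M:\ g(p)\le v\},\qquad S:=\argmin_{C}f .
\]
These sets are closed and convex, and possibly empty. The set $C$ consists of the minimizers of $|g_+|$, and $g_+=v$ on $C$. \emph{If \eqref{eq:P} is feasible, then $v=0$, $C$ is the feasible set and $S$ is the usual solution set.}

Put $\mathcal L(p,\mu):=f(p)+\mu\cdot g(p)$ and $\tilde\Omega:=M\times\R^m_+$. The \emph{KKT vector field} is $Y:=X+N_{\tilde\Omega}$, where $X(p,\mu):=\partial\mathcal L(\cdot,\mu)(p)\times\{-g(p)\}$ on $\tilde\Omega$ and $N_{\tilde\Omega}$ is the normal cone. Thus $(u,-w)\in Y(p,\mu)$ means that
\[
\mu\ge0,\qquad u\in\partial\mathcal L(\cdot,\mu)(p),\qquad w\ge g(p),\qquad \mu_iw_i=\mu_ig_i(p)\quad(1\le i\le m).
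\]
The singularities of $Y$ are the KKT pairs. An equivalent description is that $(p,w)\in G$ and
\begin{equation}\label{eq:K}
f(q)+\mu\cdot y\ \ge\ f(p)+\mu\cdot w+\la u,\exp_p^{-1}q\ra,\qquad (q,y)\in G.
\end{equation}
To recover the first description from \eqref{eq:K}, let $y_i\to\infty$, then take $(q,y)=(p,g(p))$, and then take $y=g(q)$. Adding two copies of \eqref{eq:K} shows that $Y$ is monotone. Following \cite{BBF}, for $\epsilon\ge0$ and $z\in\tilde\Omega$, the \emph{enlargement} $Y^\epsilon(z)\supset Y(z)$ is the set of tangent vectors $\zeta$ at $z$ such that
\begin{equation}\label{eq:enl}
\la\zeta,\exp_z^{-1}z'\ra+\la\zeta',\exp_{z'}^{-1}z\ra\le\epsilon
\end{equation}
for all $z'\in\tilde\Omega$ and $\zeta'\in Y(z')$.

\begin{lemma}\label{le:fermat}
Let $\varphi:M\times\R^m\to\R$ be smooth, and let $(p,w)$ minimize $f(q)+\varphi(q,y)$ over $(q,y)\in G$. Then $(u,-w)\in Y(p,\mu)$ for $u=-\grad_q\varphi(p,w)$ and $\mu=\nabla_y\varphi(p,w)$.
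\end{lemma}
\begin{proof}
The right derivative of $f+\varphi$ along the segment from $(p,w)$ to $(q,y)\in G$ is nonnegative. That of $f$ is at most $f(q)-f(p)$. This gives \eqref{eq:K}.
\end{proof}

\begin{lemma}\label{le:two}
Let $\zeta,\zeta'$ be tangent vectors at $z,z'\in M\times\R^m$ that satisfy \eqref{eq:enl}, and let $c>0$. Then
\[
d^2(z,z')+c^2(\|\zeta\|-\|\zeta'\|)^2\le d^2(\exp_zc\zeta,\exp_{z'}c\zeta')+2c\epsilon .
\]
\end{lemma}
\begin{proof}
Put $x=\exp_zc\zeta$ and $x'=\exp_{z'}c\zeta'$. By \eqref{eq:cos} at $z$ and at $z'$, and then by \eqref{eq:resh},
\begin{align*}
2d^2(z,z')+c^2\|\zeta\|^2+c^2\|\zeta'\|^2-2c\epsilon&\le d^2(x,z')+d^2(z,x')\\
&\le d^2(x,x')+d^2(z,z')+2c^2\|\zeta\|\|\zeta'\|.\qedhere
\end{align*}
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Inexact Proximal Point Method for Convex Programs}\label{sec:method}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
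Fix $0<\hat\lambda\le\tilde\lambda$ and nonnegative sequences $\{\lambda_k\}$, $\{\epsilon_k\}$, $\{\theta_k\}$, $\{\sigma_k\}$ such that
\begin{equation}\label{eq:par}
\hat\lambda\le\lambda_k\le\tilde\lambda,\qquad \sum_{k=1}^\infty(\epsilon_k+\theta_k+\sigma_k)<\infty .
\end{equation}
We write $c_k:=1/\lambda_k$, $\underline c:=1/\tilde\lambda$ and $\bar c:=1/\hat\lambda$.

\medskip\hrule
\begin{algorithm}\label{alg}
{\bf Inexact proximal point method for the KKT vector field}
\smallskip\hrule
\begin{description}
\item[0.] Choose $z^0=(p^0,\mu^0)\in\tilde\Omega$ and set $k=1$.
\item[1.] Find $z^k=(p^k,\mu^k)\in\tilde\Omega$ and a tangent vector $e^k$ at $z^k$ with
\[
e^k\in Y^{\epsilon_k}(z^k)-\lambda_k\exp^{-1}_{z^k}z^{k-1},\qquad \|e^k\|\le\theta_k+\sigma_k\,d(z^k,z^{k-1}).
\]
\item[2.] Increase $k$ by one and return to step {\bf 1}.
\end{description}
\hrule
\end{algorithm}
\medskip

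We call $\{p^k\}$ the \emph{primal sequence}. Since $X^\epsilon+N_{\tilde\Omega}\subset Y^\epsilon$, Algorithm~\ref{alg} includes the iterations of \cite{BFP} for \eqref{eq:P}, with either absolute or relative error tolerance.

\begin{theorem}\label{th:wd}
For $z=(p,\mu)\in\tilde\Omega$ and $c>0$ there is a unique $z'=(p',\mu')=:J_cz$ such that $\exp^{-1}_{z'}z\in cY(z')$. It is given by
\begin{equation}\label{eq:pmm}
p'=\argmin_{q\in M}\Big\{f(q)+\frac1{2c}\big|(\mu+cg(q))_+\big|^2+\frac1{2c}d^2(q,p)\Big\},\qquad \mu'=(\mu+cg(p'))_+ .
\end{equation}
The map $J_c$ is nonexpansive, and Algorithm~\ref{alg} is well defined.
\end{theorem}
\begin{proof}
The function $f(q)+\mu\cdot y+\frac c2|y|^2+\frac1{2c}d^2(q,p)$ is strongly convex, so it has a unique minimizer $(p',w)$ on $G$. By Lemma~\ref{le:fermat}, $z'=(p',\mu+cw)$ solves the inclusion. Minimizing first in $y$ gives \eqref{eq:pmm}. Uniqueness and nonexpansiveness follow from Lemma~\ref{le:two} with $\epsilon=0$. Finally, $z^k=J_{c_k}z^{k-1}$ and $e^k=0$ are admissible in step 1.
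\end{proof}

We call $\{z^k\}_{k\ge N}$ \emph{exact} if $z^k=J_{c_k}z^{k-1}$ for all $k>N$. Since \eqref{eq:par} is invariant under a shift of the index, results on exact sequences need only be proved for $N=0$.

\subsection{Convergence analysis}
In the proofs, $K$ denotes a constant that is independent of the iteration indices and may change from line to line. Since there may be no KKT pair, we compare the iterates with exact sequences instead.

\begin{lemma}\label{le:shadow}
Let $\{z^k\}$ be generated by Algorithm~\ref{alg} and let $\eta>0$. There is $N$ such that the exact sequence with $\hat z^N=z^N$ satisfies $d(z^k,\hat z^k)\le\eta$ for all $k\ge N$.
\end{lemma}
\begin{proof}
For any $N$, put $r_k=d(z^k,\hat z^k)$. The vectors $\lambda_k\exp^{-1}_{z^k}z^{k-1}$ and $\lambda_k\exp^{-1}_{\hat z^k}\hat z^{k-1}$ satisfy \eqref{eq:enl} with $\epsilon=\epsilon_k+\|e^k\|r_k$. By Lemma~\ref{le:two},
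\begin{equation}\label{eq:sh}
r_k^2\le r_{k-1}^2+2\bar c\,(\epsilon_k+\|e^k\|r_k),\qquad k>N.
\end{equation}
First take $N=0$. The steps of an exact sequence are bounded, by Lemma~\ref{le:basic}(a) below, so $d(z^k,z^{k-1})\le r_k+r_{k-1}+K$. Hence \eqref{eq:sh} implies
\[
(1-\alpha_k)(1+r_k^2)\le(1+\alpha_k)(1+r_{k-1}^2),\qquad \alpha_k:=K(\epsilon_k+\theta_k+\sigma_k).
\]
It follows that $r_k$ and $d(z^k,z^{k-1})$ are bounded, and therefore $\sum\|e^k\|<\infty$. Now let $N$ be arbitrary. Summing \eqref{eq:sh}, we see that $\rho:=\max_{N\le j\le k}r_j$ satisfies
\[
\rho^2\le2\bar c\sum_{j>N}\epsilon_j+2\bar c\,\rho\sum_{j>N}\|e^j\| .
\]
For large $N$ this gives $\rho\le\eta$, whatever the value of $k$.
\end{proof}

For an exact sequence and $k\ge1$ we put
\[
u^k:=\frac{\exp^{-1}_{p^k}p^{k-1}}{c_k},\qquad w^k:=\frac{\mu^k-\mu^{k-1}}{c_k},\qquad \bar u^k:=-\frac{\exp^{-1}_{p^k}p^{k+1}}{c_{k+1}},
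\]
together with $s_k:=(\|u^k\|^2+|w^k|^2)^{1/2}$ and $\delta_k:=\|u^k-\bar u^k\|$. Thus $(u^k,-w^k)\in Y(z^k)$ and $\|\bar u^k\|=\|u^{k+1}\|$. Part (b) of the next lemma is a counterpart of the minimal displacement results in linear spaces \cite{ACT,Pazy}. The shifted multipliers in part (c) are used as in \cite{BM}.

\begin{lemma}\label{le:basic}
Every exact sequence has the following properties.
\begin{enumerate}
\item[(a)] $\delta_k^2\le s_k^2-s_{k+1}^2$. In particular, $\{s_k\}$ is nonincreasing.
\item[(b)] $w^k\to v$. In particular, every cluster point of $\{p^k\}$ lies in $C$.
\item[(c)] Let $q\in C$, $\nu^k:=\mu^k-(c_1+\dots+c_k)v$ and $\Delta_k:=d^2(p^k,q)+|\nu^k|^2$. Then
\[
\Delta_k\le\Delta_{k-1}-2c_k\,[f(p^k)-f(q)].
\]
\item[(d)] Let $b$ be the Busemann function of a ray ending at $\xi$, and let $r\ge0$. Then
\[
r\,[b(p^k)-b(p^{k-1})]\le c_k\,[\mathcal L(\gamma_{p^k\xi}(r),\mu^k)-\mathcal L(p^k,\mu^k)].
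\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\zeta\in Y(z)$ and $\bar\zeta=-c^{-1}\exp_z^{-1}J_cz$. Monotonicity between $z$ and $J_cz$ gives $\|\bar\zeta\|^2\le\la\zeta,\bar\zeta\ra$, that is,
\begin{equation}\label{eq:turn}
\|\zeta-\bar\zeta\|^2\le\|\zeta\|^2-\|\bar\zeta\|^2 .
\end{equation}
Take $z=z^k$, $\zeta=(u^k,-w^k)$ and $c=c_{k+1}$.

(b) Let $s_\infty=\lim s_k$. We claim that $s_\infty\le\|\zeta\|$ whenever $\zeta\in Y(z)$. By \eqref{eq:turn}, the exact sequence starting at $z$ has residuals $s_k'\le\|\zeta\|$. Lemma~\ref{le:two} gives $\sum c_k^2(s_k-s_k')^2\le d^2(z^0,z)$, and the claim follows.

Fix $j\ge1$ and $\kappa>\|u^j\|$, and put
\[
\Psi(q,y):=f(q)+\mu^j\cdot y+\kappa\sqrt{1+d^2(q,p^j)} .
\]
By \eqref{eq:K}, $\Psi(q,y)-(\kappa-\|u^j\|)d(q,p^j)$ is bounded below on $G$. Hence, for $\tau>0$, the function $\Psi+\frac\tau2|y|^2$ has a minimizer $(q_\tau,y_\tau)$ on $G$. Comparing with an arbitrary point of $G$ gives $\limsup_{\tau\to\infty}|y_\tau|\le|v|$. By Lemma~\ref{le:fermat}, $Y(q_\tau,\mu^j+\tau y_\tau)$ contains a vector $(u,-y_\tau)$ with $\|u\|\le\kappa$. Apply the claim, let $\tau\to\infty$, and then let $\kappa\downarrow\|u^j\|$. We obtain $s_\infty^2\le\|u^j\|^2+|v|^2$. With \eqref{eq:proj}, this yields
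\[
|w^j-v|^2\le|w^j|^2-|v|^2\le s_j^2-s_\infty^2\to0 .
\]
The last assertion follows from $g(p^k)\le w^k$.

(c) Put
\begin{equation}\label{eq:def}
y^k:=w^k-v,\qquad \ell_k:=f(p^k)-f(q)+\mu^k\cdot y^k,\qquad \beta_k:=\la u^k,\exp^{-1}_{p^k}q\ra .
\end{equation}
By \eqref{eq:proj}, and by \eqref{eq:K} tested at $(q,v)$,
\begin{equation}\label{eq:gap}
f(p^k)-f(q)+\nu^k\cdot y^k\le\ell_k\le-\beta_k .
\end{equation}
By \eqref{eq:cos} and the identity $\nu^k=\nu^{k-1}+c_ky^k$,
\begin{equation}\label{eq:incr}
d^2(p^k,q)-d^2(p^{k-1},q)\le2c_k\beta_k,\qquad |\nu^k|^2-|\nu^{k-1}|^2\le2c_k\,\nu^k\cdot y^k .
\end{equation}
Add these two inequalities and use \eqref{eq:gap}.

(d) The convexity of $b$ gives $b(p^k)-b(p^{k-1})\le-c_k\la\grad b(p^k),u^k\ra$. Multiply by $r$, and use $\exp^{-1}_{p^k}\gamma_{p^k\xi}(r)=-r\grad b(p^k)$ and $u^k\in\partial\mathcal L(\cdot,\mu^k)(p^k)$.
\end{proof}

By \eqref{eq:gap}, the objective error is controlled by the product of the residual and the size of the possibly divergent multiplier. In the next proposition we show that the first factor is $O(k^{-1/2})$ and the second is $o(k^{1/2})$. The set $D$ will later allow us to handle unbounded solution sets.

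\begin{proposition}\label{pr:local}
Let $\{z^k\}$ be exact and let $D\subset M$ be a closed convex set containing $\{p^k\}$. Assume that $S_D:=\argmin_{C\cap D}f$ is nonempty and bounded. Then $d(p^k,S_D)\to0$ and $s_k^2-|v|^2=O(1/k)$.
\end{proposition}
\begin{proof}
Fix $q\in S_D$ and assume, as we may, that $f(q)=0$. We use the notation of Lemma~\ref{le:basic}(c) and \eqref{eq:def}, and we put
\[
E_k:=s_k^2-|v|^2=\|u^k\|^2+|y^k|^2+2v\cdot y^k,\qquad R_k:=1+\max_{j\le k}d(p^j,q).
\]
The three terms of $E_k$ are nonnegative, by \eqref{eq:proj}.

\emph{Step 1: $\Delta_k=o(k)$.} The convex function $\Phi:=\max\{f,g_1-v_1,\dots,g_m-v_m\}$ vanishes at $q$, and $D\cap\{\Phi\le0\}=S_D$. Choose $\rho$ so that $S_D$ lies in the open ball $B(q,\rho)$. Then $\Phi$ is positive on the compact set $D\cap\partial B(q,\rho)$. By convexity there is $\alpha>0$ such that
\begin{equation}\label{eq:coer}
\Phi(p)\ge\alpha\,d(p,q),\qquad p\in D,\quad d(p,q)\ge\rho .
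\end{equation}
Suppose that $f(p^k)\le-\eta<0$ along a subsequence. By Lemma~\ref{le:basic}(b) and \eqref{eq:coer}, this subsequence has a cluster point in $C\cap D$, which contradicts the minimality of $f(q)$. Hence $\liminf f(p^k)\ge0$, and Lemma~\ref{le:basic}(c) gives $\Delta_k=o(k)$.

\emph{Step 2: an energy inequality.} Write $c=c_{k+1}$. Inequality \eqref{eq:K} at $z^k$, tested at $(p^{k+1},w^{k+1})$, reads $f(p^{k+1})+\mu^k\cdot y^{k+1}\ge\ell_k-c\la u^k,\bar u^k\ra$. Since $\mu^{k+1}=\mu^k+c(y^{k+1}+v)$, we get
\begin{equation}\label{eq:ell}
\ell_{k+1}-\ell_k\ge c\,\big(|y^{k+1}|^2+v\cdot y^{k+1}-\|u^{k+1}\|^2\big)-d(p^k,p^{k+1})\,\delta_k .
\end{equation}
Next apply \eqref{eq:cos} to the triangle $p^k,p^{k+1},q$ at the vertices $p^k$ and $p^{k+1}$, and add. The result is $\beta_{k+1}-\la\bar u^k,\exp^{-1}_{p^k}q\ra\ge c\|u^{k+1}\|^2$, whence
\begin{equation}\label{eq:beta}
\beta_{k+1}-\beta_k\ge c\,\|u^{k+1}\|^2-d(p^k,q)\,\delta_k .
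\end{equation}
By \eqref{eq:ell} and \eqref{eq:beta}, the quantity $H_k:=\ell_k+2\beta_k$ satisfies
\begin{equation}\label{eq:H}
H_{k+1}-H_k\ge\tfrac12\underline c\,E_{k+1}-4R_{k+1}\delta_k .
\end{equation}

\emph{Step 3: $E_k\le KR_k^2/k$.} We have $|\beta_k|\le s_1R_k$, so \eqref{eq:gap} gives $H_k\le\beta_k\le KR_k$. Let $N\ge1$. By \eqref{eq:incr} and Step 1,
\[
\sum_{k=N+1}^{2N}2c_k\,\nu^k\cdot y^k\ge-|\nu^N|^2\ge-KN .
\]
Hence $\nu^j\cdot y^j\ge-K$ for some $j\in(N,2N]$. As $f(p^k)$ is bounded below, \eqref{eq:gap} gives $H_j\ge-KR_j$. Sum \eqref{eq:H} over $k=j,\dots,3N-1$. There are between $N$ and $2N$ terms. By Lemma~\ref{le:basic}(a), $\{E_k\}$ is nonincreasing and $\sum_{k\ge N}\delta_k^2\le E_N$. The Cauchy--Schwarz inequality therefore yields
\[
NE_{3N}\le KR_{3N}\big(1+\sqrt{NE_N}\,\big).
\]
Put $x_k:=kE_k/R_k^2$. Since $1\le R_N\le R_{3N}$, we obtain $x_{3N}\le K(1+\sqrt{x_N})$. Thus $\{x_{3^i}\}$ is bounded. Since $x_k\le3x_{3^i}$ for $3^i\le k<3^{i+1}$, the whole sequence $\{x_k\}$ is bounded.

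\emph{Step 4: conclusion.} By \eqref{eq:gap} and Steps 1 and 3,
\[
f(p^k)\le-\beta_k-\nu^k\cdot y^k\le\sqrt{\Delta_kE_k}=o(R_k).
\]
Together with Lemma~\ref{le:basic}(b), this gives $\Phi(p^k)\le o(R_k)$. By \eqref{eq:coer}, $d(p^k,q)\le\rho+o(R_k)$. If $\{R_k\}$ were unbounded, we would have $d(p^k,q)=R_k-1$ for infinitely many $k$, a contradiction. So $\{R_k\}$ is bounded. It follows that $E_k=O(1/k)$ and $\limsup\Phi(p^k)\le0$. Hence all cluster points of the bounded sequence $\{p^k\}$ lie in $S_D$.
\end{proof}

\begin{corollary}\label{co:bdd}
If $\{z^k\}$ is exact and $\{p^k\}$ is bounded, then every cluster point of $\{p^k\}$ lies in $S$, and $\|u^k\|+|w^k-v|=O(k^{-1/2})$.
\end{corollary}
\begin{proof}
Let $D$ be a closed ball containing $\{p^k\}$. By Lemma~\ref{le:basic}(b), $C\cap D$ is nonempty and compact. Proposition~\ref{pr:local} gives the rate and shows that every cluster point minimizes $f$ on $C\cap D$. The ball may be taken arbitrarily large.
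\end{proof}

We can now prove the main convergence theorem.

\begin{theorem}\label{th:main}
Assume that $M$ has no flat segment, and let $\{(p^k,\mu^k)\}$ be generated by Algorithm~\ref{alg}.
\begin{enumerate}
\item[(a)] If $S\ne\varnothing$, then $\{p^k\}$ converges to a point of $S$.
\item[(b)] If $S=\varnothing$, then $d(p^k,p^0)\to\infty$.
\item[(c)] If $S=\varnothing$ and the sectional curvature is bounded above by a negative constant, then $\{p^k\}$ converges to a point of $M(\infty)$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{le:shadow}, it suffices to treat exact sequences. Indeed, suppose that for every $\eta>0$ the primal sequence is eventually within $\eta$ of a sequence converging to a point of $S$. Then it is a Cauchy sequence, and its limit lies in the closed set $S$. The conclusions of (b) and (c) are not affected by bounded perturbations. So let $\{z^k\}$ be exact.

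(a) If $S$ is a single point, apply Proposition~\ref{pr:local} with $D=M$. Otherwise $f$ is constant on a segment contained in $S$, so $f=\min_Mf$ on $S$ by Proposition~\ref{pr:rigid}. Lemma~\ref{le:basic}(c) then shows that $d^2(p^k,q)+|\nu^k|^2$ is nonincreasing for every $q\in S$. Thus $\{p^k\}$ is bounded, its cluster points lie in $S$ by Corollary~\ref{co:bdd}, and Lemma~\ref{le:opial} applies.

Before proving (b) and (c) we make an observation. Suppose that $S=\varnothing$ and $\bar p\in C$. The closed convex set $C\cap\{f\le f(\bar p)\}$ is not compact, so it contains a ray $\gamma_{\bar p\xi}$. Let $b$ be its Busemann function. By Lemma~\ref{le:ray}, $f$ and all the $g_i$ are nonincreasing along every ray ending at $\xi$. Lemma~\ref{le:basic}(d) with $r=1$ gives
\begin{equation}\label{eq:horo}
0\le c_k\,[f(p^k)-f(\gamma_{p^k\xi}(1))]\le b(p^{k-1})-b(p^k).
\end{equation}

(b) Suppose that $\{p^k\}$ has a cluster point $\bar p\in M$. It lies in $C$ by Lemma~\ref{le:basic}(b), so the observation applies. The nonincreasing sequence $\{b(p^k)\}$ converges to $b(\bar p)$, and \eqref{eq:horo} yields $f(\bar p)=f(\gamma_{\bar p\xi}(1))$. Hence $f$ is constant on $\gamma_{\bar p\xi}([0,1])$. By Proposition~\ref{pr:rigid}, $\bar p$ minimizes $f$ on $M$. Thus $\bar p\in S$, a contradiction.

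(c) By (b), all cluster points of $\{p^k\}$ in $M\cup M(\infty)$ lie in $M(\infty)$. Suppose that there are two, and let $\gamma$ be the geodesic joining them. By Lemma~\ref{le:ray}, any convex function that is bounded above on $\{p^k\}$ is constant on $\gamma$. By Proposition~\ref{pr:rigid}, it attains its minimum there. This applies to each $g_i$, since $g(p^k)\le w^k\to v$. Hence the points of $\gamma$ minimize $|g_+|$, and $C\ne\varnothing$. The observation now provides a Busemann function that is bounded above on $\{p^k\}$. It would have to attain a minimum, which is impossible.
\end{proof}

\subsection{Necessity of the curvature condition}
We begin with a converse of Proposition~\ref{pr:rigid}.

\begin{lemma}\label{le:obj}
Let $\gamma:\R\to M$ be a unit speed geodesic, and let $V$ be a unit parallel normal field with $A(t)V=0$ for $t$ near $0$. There are $l>0$ and a convex $f\in C^\infty(M)$ such that $f=0$ and $\grad f=V$ on $\gamma([-l,l])$.
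\end{lemma}
\begin{proof}
Put $o=\gamma(0)$. Take Fermi coordinates $(t,x)$ along $\gamma$, defined by a parallel orthonormal normal frame whose first vector is $V$. The Christoffel symbols vanish on $\gamma$. The linearization of the geodesic equation along $\gamma$ is the Jacobi equation, so $\Gamma^i_{tt}(t,x)=-(A(t)x)_i+O(|x|^2)$. Since $A(t)$ is symmetric and $A(t)V=0$, we get $\Gamma^1_{tt}=O(|x|^2)$ near $o$.

Recall that $\Hess F(\zeta,\zeta)=\partial^2F(\zeta,\zeta)-dF(\Gamma(\zeta,\zeta))$. It follows that there is a constant $K_0>0$ such that, near $o$ and for every vector $\zeta$ with coordinates $(\tau,\omega)$,
\[
|\Gamma(\zeta,\zeta)|\le K_0|x|(\tau^2+|\omega|^2),\qquad \Hess x_1(\zeta,\zeta)\ge-K_0(|x|^2\tau^2+|\omega|^2).
\]
Put $L=4K_0+1$ and $F=(1+Lt^2)|x|^2$. On a smaller neighborhood of $o$ we have $Lt^2\le1/16$, $|dF|\le4|x|$ and $4K_0|x|^2\le1/2$. There,
\[
\partial^2F(\zeta,\zeta)=2L|x|^2\tau^2+8Lt\tau\,x\cdot\omega+2(1+Lt^2)|\omega|^2\ge L|x|^2\tau^2+|\omega|^2,
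\]
and consequently $\Hess F(\zeta,\zeta)\ge\frac12(|x|^2\tau^2+|\omega|^2)$. Thus, for some $l>0$, the function $f_0:=x_1+2K_0F$ is convex on the closed ball of radius $4l$ about $o$. Along $\gamma$ we have $f_0=0$ and $\grad f_0=V$.

Let $f_1:=\Lambda(d^2(\cdot,o)-4l^2)$. For large $\Lambda$ we have $f_1<f_0-1$ where $d(\cdot,o)\le l$, and $f_1>f_0+1$ where $3l\le d(\cdot,o)\le4l$. Let $\vartheta:\R\to\R$ be smooth and convex, with $\vartheta(s)=|s|$ for $|s|\ge1$. The function $(s,s')\mapsto\frac12(s+s'+\vartheta(s-s'))$ is convex and nondecreasing in each variable. So we may take $f=\frac12(f_0+f_1+\vartheta(f_0-f_1))$ on $B(o,4l)$ and $f=f_1$ elsewhere.
\end{proof}

The constraint in the next theorem is built from nested convex sets whose lowest points oscillate. Similar oscillations underlie the Euclidean examples of nonconvergent optimization paths in \cite{BP,GGK}.

\begin{theorem}\label{th:nec}
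Assume that $M$ has a flat segment, and fix $\{\lambda_k\}$ as in \eqref{eq:par}. There are convex functions $f,g\in C^\infty(M)$, with $\{g\le0\}$ nonempty and compact, such that no sequence generated by Algorithm~\ref{alg} with these $\lambda_k$ has a convergent primal sequence.
\end{theorem}
\begin{proof}
Take $\gamma,V,l$ and $f$ as in Lemma~\ref{le:obj}. Let $B$ be the closed ball of radius $l$ about $o=\gamma(0)$, and let $r(p):=d(p,\gamma(\R))$. The function $r^2$ is smooth and convex.

\emph{Step 1: the sets.} For $a\in\{\gamma(-l/2),\gamma(l/2)\}$ and $\eta>0$, put
\[
\phi_{\eta,a}:=r^2+\eta^2\big(d^2(\cdot,a)-4l^2\big),\qquad C_{\eta,a}:=B\cap\{\phi_{\eta,a}\le0\}.
\]
Since $d(\cdot,a)\le3l/2$ on $B$, we have
\begin{equation}\label{eq:tube}
B\cap\{r\le\eta l\}\subset C_{\eta,a}\subset B\cap\{r\le2\eta l\}.
\end{equation}
The projection of $p\in B$ on $\gamma(\R)$ lies in $\gamma([-l,l])$. The gradient inequality at that projection gives $f(p)\ge-r(p)$. Hence
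\[
f(p)\ge-\eta\sqrt{4l^2-d^2(p,a)},\qquad p\in C_{\eta,a}.
\]
On the other hand, let $s=2l\eta/\sqrt{1+\eta^2}$. For small $\eta$ the point $\exp_a(-sV)$ lies in $C_{\eta,a}$, and the value of $f$ there is $-2l\eta+o(\eta)$. Therefore the minimizers of $f$ on $C_{\eta,a}$ tend uniformly to $a$ as $\eta\to0$.

For $j\ge1$ put $a_j:=\gamma((-1)^jl/2)$. Choose $\eta_j>0$ with $\eta_{j+1}\le\eta_j/2$, so small that all minimizers of $f$ on $C_j:=C_{\eta_j,a_j}$ are within $l/8$ of $a_j$. By \eqref{eq:tube}, the sets $C_0:=B,C_1,C_2,\dots$ decrease to $\gamma([-l,l])$.

\emph{Step 2: the constraint.} Let $\mathcal K$ be the set of nonnegative smooth convex functions on $M$. It is closed in the Fr\'echet space $C^\infty(M)$, so it is a complete metric space. Let $(N_i,z_i)$, $i\ge1$, enumerate all pairs formed by an integer $N\ge0$ and a point of a fixed countable dense subset of $M\times\R_+$. For $g\in\mathcal K$ and $k\ge N_i$, let $p^k_i(g)$ be the $k$th primal iterate of the exact sequence for $(f,g)$ with $z^{N_i}=z_i$. This point depends continuously on $g$. This follows by induction on $k$ from \eqref{eq:pmm}, because minimizers converge when convex functions converge locally uniformly to a strongly convex function.

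Let $\chi:\R\to\R_+$ be smooth, convex and nondecreasing, with zero set $(-\infty,0]$. Put $g^{(0)}:=\chi(d^2(\cdot,o)-l^2)$, and let $\mathcal B_0$ be the closed unit ball of $\mathcal K$ about $g^{(0)}$. Suppose that we have chosen $g^{(j-1)}\in\mathcal K$, with zero set $C_{j-1}$, and a closed ball $\mathcal B_{j-1}$ of positive radius about it. Put
\[
g^{(j)}:=g^{(j-1)}+\alpha_j\,\chi\circ\phi_{\eta_j,a_j},
\]
where $\alpha_j>0$ is so small that $g^{(j)}$ is interior to $\mathcal B_{j-1}$. The zero set of $g^{(j)}$ is $C_j$. By Proposition~\ref{pr:local} with $D=M$, there is $k_j\ge\max\{j,N_1,\dots,N_j\}$ such that
\begin{equation}\label{eq:osc}
d\big(p_i^{k_j}(g),a_j\big)<l/4,\qquad i=1,\dots,j,
\end{equation}
holds for $g=g^{(j)}$. By continuity, \eqref{eq:osc} holds for all $g$ in a closed ball $\mathcal B_j\subset\mathcal B_{j-1}$ about $g^{(j)}$, with radius in $(0,2^{-j}]$.

The nondecreasing sequence $\{g^{(j)}\}$ converges in $\mathcal K$ to a function $g$ that lies in every $\mathcal B_j$. Hence $g$ satisfies \eqref{eq:osc} for all $j$, and $\{g\le0\}=\bigcap_jC_j=\gamma([-l,l])$.

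\emph{Step 3: nonconvergence.} Let $\{z^k\}$ be generated by Algorithm~\ref{alg} for $(f,g)$. By Lemma~\ref{le:shadow} and the nonexpansiveness of $J_c$, there is $i$ such that $d(p^k,p^k_i(g))\le l/8$ for all $k\ge N_i$. Then $d(p^{k_j},a_j)<3l/8$ for all $j\ge i$. Since $d(a_j,a_{j+1})=l$ and $k_j\to\infty$, the sequence $\{p^k\}$ does not converge.
\end{proof}

Theorems~\ref{th:main} and~\ref{th:nec} give the announced characterization.

\begin{corollary}
Fix parameters as in \eqref{eq:par}. The following statements are equivalent.
\begin{enumerate}
\item[(i)] $M$ has no flat segment.
\item[(ii)] For every program \eqref{eq:P} that has a solution, every primal sequence of Algorithm~\ref{alg} converges to a solution.
\item[(iii)] For every program \eqref{eq:P} with $C^\infty$ data, one constraint and a nonempty compact feasible set, some primal sequence of Algorithm~\ref{alg} converges.
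\end{enumerate}
\end{corollary}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Applications}\label{sec:appl}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
We apply the preceding analysis to two classes of programs: those with analytic data, on manifolds that may have flat segments, and those with convex equality constraints.

\subsection{Inexact proximal point method for analytic programs}
Theorem~\ref{th:nec} applies to $\R^n$ and to the positive definite $n\times n$ matrices with the affine invariant metric, for $n\ge2$. We now show that its counterexamples cannot be analytic.

Call a convex function \emph{faithful} if, whenever it is constant on a nonconstant geodesic segment, it is constant on the complete geodesic that extends this segment. This is a variant of Rockafellar's faithful convexity \cite{Rock71}. Strictly convex functions are faithful. So are real analytic convex functions when the Riemannian manifold $M$ is real analytic.

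We use the structure theorem of Cheeger and Gromoll \cite[Theorem~1.6]{ChG}: a nonempty closed convex set $S\subset M$ is an embedded manifold with possibly nonsmooth boundary, and its interior is smooth and totally geodesic. In particular, for every $q$ in a dense subset $S^\circ$ of $S$ there is a linear subspace $W\subset T_qM$ such that $S$ coincides with $\exp_qW$ near $q$.

\begin{theorem}\label{th:analytic}
Let $M$ be any Hadamard manifold and let $f,g_1,\dots,g_m$ be faithful. This holds in particular if $M$ and these functions are real analytic. Let $\{(p^k,\mu^k)\}$ be generated by Algorithm~\ref{alg}. If $S\ne\varnothing$, then $\{p^k\}$ converges to a point of $S$. If $S=\varnothing$, then $\{p^k\}$ is unbounded.
\end{theorem}
\begin{proof}
As in Theorem~\ref{th:main}, we may assume that the sequence is exact. Corollary~\ref{co:bdd} covers the case $S=\varnothing$, and Proposition~\ref{pr:local} covers the case of a single solution. Assume that $S$ has more than one point.

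Fix $q\in S^\circ$, with its subspace $W\ne\{0\}$. Put $P:=\exp_qW$, so that $S\subset P$ by convexity, and put
\[
I:=\{i:\ g_i(q)<v_i\}.
\]
Since $v=g_+(q)$, we have $v_i=0$ and $g_i(q)<0$ for $i\in I$.

For a unit vector $\omega\in W$, the geodesic $\gamma_\omega(t):=\exp_q(t\omega)$ lies in $S$ for small $|t|$. Hence $f\circ\gamma_\omega$ is constant near $0$. For $i\notin I$, the convex function $g_i\circ\gamma_\omega$ has a local maximum at $0$, so it too is constant near $0$. By faithfulness,
\begin{equation}\label{eq:const}
f\text{ and the functions }g_i,\ i\notin I,\text{ are constant on }P.
\end{equation}
In particular, $i\notin I$ if and only if $g_i=v_i$ on all of $S$. So $I$ does not depend on $q$.

Let $b_\omega$ be the Busemann function of the ray $\gamma_\omega|_{[0,\infty)}$, and let
\[
\psi:=\max\{b_\omega:\ \omega\in W,\ \|\omega\|=1\}.
\]
This function is convex. It is nonnegative because $b_\omega+b_{-\omega}\ge0$. Moreover $\psi\le d(\cdot,q)$, with equality on $P$ because $b_\omega(\gamma_\omega(-t))=t$.

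\emph{Step 1: $\{p^k\}$ is bounded.} Consider the relaxed program obtained by deleting the constraints with $i\in I$. Near $q$ it has the same violation function as \eqref{eq:P}. Since local minimizers of convex problems are global, its sets $C'$ and $S'$ coincide near $q$ with $C$ and $S$. As $S'$ is convex and contains $q$, we get $S'\subset P$.

Let $\{(\hat p^k,\hat\mu^k)\}$ be the exact sequence of the relaxed program starting at $(q,0)$. By \eqref{eq:const}, Lemma~\ref{le:ray} and Lemma~\ref{le:basic}(d), each sequence $\{b_\omega(\hat p^k)\}$ is nonincreasing. Thus $\hat p^k$ lies in $D:=\{\psi\le0\}$. We have
\[
\argmin_{C'\cap D}f=S'\cap D=\{q\},
\]
so Proposition~\ref{pr:local} gives $\hat p^k\to q$. For large $k$ we therefore have $g_i(\hat p^k)<0$ for all $i\in I$. Complete $\hat\mu^k$ with zeros in the coordinates $i\in I$. A tail of the resulting sequence is exact for the original program. By nonexpansiveness, it stays at bounded distance from $\{z^k\}$. Hence $\{p^k\}$ is bounded, and its cluster points lie in $S$ by Corollary~\ref{co:bdd}.

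\emph{Step 2: a monotone quantity.} Put $\psi_k:=\psi(p^k)$, and choose a unit vector $\omega_k\in W$ with $b_{\omega_k}(p^k)=\psi_k$. Let $\xi_k$ be the endpoint of the ray $\gamma_{\omega_k}|_{[0,\infty)}$, and let $q^k:=\gamma_{p^k\xi_k}(\psi_k)$. Then $b_{\omega_k}(q^k)=0$ and $d(p^k,q^k)=\psi_k$.

We claim that $q^k\to q$. Let $(p,\omega,q')$ be a cluster point of the bounded sequence $\{(p^k,\omega_k,q^k)\}$. Since $p\in S\subset P$, we have
\[
d(p,q')=b_\omega(p)=\psi(p)=d(p,q),\qquad b_\omega(q')=b_\omega(q)=0 .
\]
As $b_\omega$ is $1$-Lipschitz, both $q$ and $q'$ are nearest points to $p$ in the closed convex set $\{b_\omega\le0\}$. So $q'=q$, which proves the claim.

For large $k$ we thus have $g_i(q^k)\le0$ for $i\in I$. By \eqref{eq:const} and Lemma~\ref{le:ray}, we also have $f(q^k)\le f(p^k)$, and $g_i(q^k)\le g_i(p^k)$ for $i\notin I$. Lemma~\ref{le:basic}(d), with $r=\psi_k$, and the identities $\mu_i^kg_i(p^k)=\mu_i^kw_i^k$ now give
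\[
\psi_k(\psi_k-\psi_{k-1})\le\psi_k\,[b_{\omega_k}(p^k)-b_{\omega_k}(p^{k-1})]\le-c_k\sum_{i\in I}\mu_i^kg_i(p^k)=-\sum_{i\in I}\mu_i^k(\mu_i^k-\mu_i^{k-1}).
\]
Since $s^2-t^2\le2s(s-t)$ for all real $s,t$, the sequence $\psi_k^2+\sum_{i\in I}(\mu_i^k)^2$ is eventually nonincreasing.

The cluster points of $\{p^k\}$ lie in $P$, so $\psi_k^2-d^2(p^k,q)\to0$. Therefore $d^2(p^k,q)+\sum_{i\in I}(\mu^k_i)^2$ converges for every $q\in S^\circ$. Since $I$ does not depend on $q$, Lemma~\ref{le:opial} completes the proof.
\end{proof}

\subsection{Inexact proximal point method for equality constrained programs}
The nonlinear program considered in \cite[Section~4.3]{BFP} is
\begin{equation}\label{eq:PE}
\min f(p),\qquad g(p)\le0,\quad h(p)=0,
\end{equation}
where the components $h_j$ of $h$ are also convex. If the multipliers of $h$ are allowed both signs, the KKT field can be monotone only when $f+th_j$ is convex for every real $t$. This forces each $h_j$ to be affine along geodesics. We assume instead that each equation $h_j=0$ defines a convex set.

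\begin{corollary}\label{co:eq}
Assume that $\dim M\ge2$ and that $M$ has no flat segment. Let $f,g_i,h_j:M\to\R$ be convex, let each set $\{h_j=0\}$ be convex, and suppose that \eqref{eq:PE} has a solution. Then $h\ge0$ on $M$, and the primal sequence of Algorithm~\ref{alg}, applied with the constraints $(g,h)\le0$, converges to a solution of \eqref{eq:PE}.
\end{corollary}
\begin{proof}
The set $\{h_j=0\}$ is nonempty. If it contains two points, then $h_j\ge0$ by Proposition~\ref{pr:rigid}. If it is a single point, its complement is connected, so $h_j$ has constant sign there. This sign is positive, because a convex function has no strict maximum. Thus $h\le0$ is equivalent to $h=0$, and Theorem~\ref{th:main}(a) applies.
\end{proof}

\begin{remark}
In Corollary~\ref{co:eq}, suppose that $h$ is differentiable. Then $\grad h_j=0$ at every feasible point. Hence a KKT pair would remain one after the equality constraints are deleted. If their deletion lowers the optimal value, there is therefore no KKT pair, and the convergence theorem of \cite{BFP} does not apply. In this case $|\mu^k|\to\infty$, although $\{p^k\}$ converges. Indeed, for an exact sequence we have $(u^k,w^k)\to0$ by Corollary~\ref{co:bdd}, so a bounded subsequence of $\{\mu^k\}$ would give a KKT pair in the limit of \eqref{eq:K}. The inexact case follows from Lemma~\ref{le:shadow}.
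\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}\label{sec:concl}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
Under the parameter conditions \eqref{eq:par}, the inexact proximal point method solves every solvable program \eqref{eq:P} exactly on the Hadamard manifolds without flat segments. On arbitrary Hadamard manifolds, faithful data are enough. Neither statement needs Lagrange multipliers or a bounded solution set. The energy inequality \eqref{eq:H} uses the values of the objective function. We do not know whether Theorem~\ref{th:main}(a) extends to monotone equilibrium problems with functional constraints on negatively curved manifolds.

\begin{thebibliography}{99}\small

\bibitem{ACFH} R.~Andreani, K.~R. Couto, O.~P. Ferreira and G.~Haeser. Constraint qualifications and strong global convergence properties of an augmented Lagrangian method on Riemannian manifolds. \emph{SIAM J. Optim.} 34, 2024.

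\bibitem{ACT} R.~Andrews, J.~Carpentier and A.~Taylor. Augmented Lagrangian methods for infeasible convex optimization problems and diverging proximal-point algorithms. arXiv:2506.22428, 2025.

\bibitem{Bacak} M.~Ba\v{c}\'ak. \emph{Convex Analysis and Optimization in Hadamard Spaces}. De Gruyter, 2014.

\bibitem{BBE} W.~Ballmann, M.~Brin and P.~Eberlein. Structure of manifolds of nonpositive curvature. I. \emph{Ann. of Math.} 122, 1985.

\bibitem{BBF} E.~E.~A. Batista, G.~C. Bento and O.~P. Ferreira. Enlargement of monotone vector fields and an inexact proximal point method for variational inequalities in Hadamard manifolds. \emph{J. Optim. Theory Appl.} 170, 2016.

\bibitem{BM} H.~H. Bauschke and W.~M. Moursi. On the behaviour of the Douglas--Rachford algorithm for minimizing a convex function subject to a linear constraint. \emph{SIAM J. Optim.} 30, 2020.

\bibitem{Beardon} A.~F. Beardon. Iteration of contractions and analytic maps. \emph{J. London Math. Soc.} 41, 1990.

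\bibitem{BFP} G.~C. Bento, O.~P. Ferreira and E.~A. Papa Quiroz. An inexact proximal point method for variational inequality on Hadamard manifolds. arXiv:2103.02116, 2021.

\bibitem{BH} R.~Bergmann and R.~Herzog. Intrinsic formulation of KKT conditions and constraint qualifications on smooth manifolds. \emph{SIAM J. Optim.} 29, 2019.

\bibitem{BP} J.~Bolte and E.~Pauwels. Curiosities and counterexamples in smooth convex optimization. \emph{Math. Program.} 195, 2022.

\bibitem{BrH} M.~R. Bridson and A.~Haefliger. \emph{Metric Spaces of Non-Positive Curvature}. Springer, 1999.

\bibitem{BIS} R.~S. Burachik, A.~N. Iusem and B.~F. Svaiter. Enlargement of monotone operators with applications to variational inequalities. \emph{Set-Valued Anal.} 5, 1997.

\bibitem{BF} J.~V. Burke and M.~C. Ferris. Characterization of solution sets of convex programs. \emph{Oper. Res. Lett.} 10, 1991.

\bibitem{ChG} J.~Cheeger and D.~Gromoll. On the structure of complete manifolds of nonnegative curvature. \emph{Ann. of Math.} 96, 1972.

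\bibitem{CG} A.~Chiche and J.~Ch. Gilbert. How the augmented Lagrangian algorithm can deal with an infeasible convex quadratic optimization problem. \emph{J. Convex Anal.} 23, 2016.

\bibitem{EO} P.~Eberlein and B.~O'Neill. Visibility manifolds. \emph{Pacific J. Math.} 46, 1973.

\bibitem{FO} O.~P. Ferreira and P.~R. Oliveira. Proximal point algorithm on Riemannian manifolds. \emph{Optimization} 51, 2002.

\bibitem{GGK} J.~Ch. Gilbert, C.~C. Gonzaga and E.~Karas. Examples of ill-behaved central paths in convex optimization. \emph{Math. Program.} 103, 2005.

\bibitem{HS} H.~Hirai and K.~Sakabe. Gradient descent for unbounded convex functions on Hadamard manifolds and its applications to scaling problems. arXiv:2404.09746, 2024.

\bibitem{KLLN} A.~Krist\'aly, C.~Li, G.~L\'opez-Acedo and A.~Nicolae. What do `convexities' imply on Hadamard manifolds? \emph{J. Optim. Theory Appl.} 170, 2016.

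\bibitem{LLM} C.~Li, G.~L\'opez and V.~Mart\'in-M\'arquez. Monotone vector fields and the proximal point algorithm on Hadamard manifolds. \emph{J. London Math. Soc.} 79, 2009.

\bibitem{LB} C.~Liu and N.~Boumal. Simple algorithms for optimization on Riemannian manifolds with constraints. \emph{Appl. Math. Optim.} 82, 2020.

\bibitem{Mang} O.~L. Mangasarian. A simple characterization of solution sets of convex programs. \emph{Oper. Res. Lett.} 7, 1988.

\bibitem{Pazy} A.~Pazy. Asymptotic behavior of contractions in Hilbert space. \emph{Israel J. Math.} 9, 1971.

\bibitem{Rock71} R.~T. Rockafellar. Ordinary convex programs without a duality gap. \emph{J. Optim. Theory Appl.} 7, 1971.

\bibitem{Rock76a} R.~T. Rockafellar. Monotone operators and the proximal point algorithm. \emph{SIAM J. Control Optim.} 14, 1976.

\bibitem{Rock76b} R.~T. Rockafellar. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. \emph{Math. Oper. Res.} 1, 1976.

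\bibitem{RLY} E.~K. Ryu, Y.~Liu and W.~Yin. Douglas--Rachford splitting and ADMM for pathological convex optimization. \emph{Comput. Optim. Appl.} 74, 2019.

\bibitem{Udriste} C.~Udri\c{s}te. \emph{Convex Functions and Optimization Methods on Riemannian Manifolds}. Kluwer, 1994.

\bibitem{WLLY} J.~Wang, C.~Li, G.~L\'opez and J.-C. Yao. Convergence analysis of inexact proximal point algorithms on Hadamard manifolds. \emph{J. Global Optim.} 61, 2015.

\end{thebibliography}
\end{document}
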